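# A Short Proof of the Oracle Inequality for Graph-Fused Multivariate Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the oracle inequality for Graph-Fused Multivariate Regression (GFMR), the main result of Liu, Yan, Merikangas and Shou. The inequality as printed is false when there are very many covariates, because it omits a dimension term. We prove it with that term restored, for every graph, every design and every confidence level, and with the original tuning parameter. The printed statement follows with all of its constants under an explicit condition, which every connected graph with at most 100 covariates satisfies. A counterexample shows that the condition is nearly necessary for large samples. The proof completes a square and then applies Gaussian concentration once.

## A. Introduction

Activity curves and brain images are outcomes whose entries lie on a graph of time points or voxels, and neighboring entries tend to have similar means. Liu, Yan, Merikangas and Shou [1] regress such outcomes on scalar predictors and penalize the total variation (TV) of the fitted means. Their main result [1, Theorem D] is an oracle inequality for the prediction error, reproduced as (E.1) below.

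That inequality cannot be proved exactly as printed. With $p$ covariates and a graph with $k$ components, there are $pk$ unpenalized directions. They contribute about $\sigma^2pk$ to the squared error, and the printed bound has no such term. The proof in [1] loses it by bounding a sum of Euclidean norms over subjects by the norm of the stacked vector. There is also a second gap: the union bound there gives the noise threshold $\rho\sigma\sqrt{2\log(2emnM/\delta)}$, but the argument continues with the smaller value $\lambda=\rho\sigma\sqrt{\log(mnM/\delta)}$. We show that the first gap requires a change in the statement and that the second does not.

Our argument is organized around one random variable, which measures how far the projected noise is from the set of vectors that the penalty can absorb. Strong convexity bounds the error by the oracle terms plus the square of this variable. Its second moment reduces to a calculation for a single subject, because the leverages sum to $p$. This replaces the Lagrange multipliers, subgradients, two families of tail events and union bound over subjects in [1]. One short lemma justifies the smaller tuning parameter. When all leverages are at most $1/2$, even that lemma can be avoided.

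Section E states the results, and the Appendix contains complete proofs. We do not discuss the separate theorem in [1] on convergence of the algorithm.

## B. Other Relevant Works

The closest earlier argument is that of Hütter and Rigollet [2] for a single image, which [1] adapts. From it we keep the splitting of the noise along the kernel of the difference operator and the use of the compatibility factor. Ortelli and van de Geer [3] state oracle inequalities for general analysis penalties. In these, the dimension of a null space enters the remainder and the logarithm of a rank enters the tuning parameter, as they do here.

The strong convexity step is standard; see [4, Proposition 3.2]. The use of Gaussian concentration to separate the tuning parameter from the confidence level comes from Bellec, Lecué and Tsybakov [4, 5], and was applied to graphs in [6]. Bounding a denoising error by the distance from the noise to a scaled subdifferential is the approach of Oymak and Hassibi [7]. The weights in Lemma 4 come from Auerbach's classical maximal determinant argument, and such weights are familiar in sampling methods for $\ell_1$ regression [8, 9]. We borrow these ideas but assume no result of [1–9].

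## C. Notations and Operations

For a vector or matrix $A$, the symbols $\|A\|$ and $\|A\|_1$ denote the Euclidean and $\ell_1$ norms of its entries, and $\langle\cdot,\cdot\rangle$ is the entrywise inner product. The array $A_T$ keeps the entries indexed by $T$ and sets the others to zero. We write $A^\dagger$ for the Moore–Penrose inverse, $x_+=\max(x,0)$, $[n]=\{1,\dots,n\}$, and $\varphi$ for the standard normal density.

## D. Model and Inference

The outcomes of $n$ subjects form the rows of
$$
Y=\Theta^*+\sigma Z\in\mathbb R^{n\times M},\qquad \Theta^*=X\Gamma^*,
$$
where $X\in\mathbb R^{n\times p}$ has rank $p$ and $Z$ has independent standard normal entries. Let $H=X(X^\top X)^{-1}X^\top$ and $\mathcal V=\{\Theta\in\mathbb R^{n\times M}:H\Theta=\Theta\}$.

The penalty graph has $M$ vertices, $m\ge1$ edges and $k$ connected components. Its incidence matrix $D\in\mathbb R^{M\times m}$ has rank $r=M-k$. Let $P=DD^\dagger$ be the orthogonal projection onto the range of $D$, and let $Q=I_M-P$. The GFMR fit is
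$$
\hat\Theta=X\hat\Gamma=\operatorname*{argmin}_{\Theta\in\mathcal V}\ \tfrac12\|Y-\Theta\|^2+\lambda\|\Theta D\|_1. \tag{D.1}
$$
Stacking the rows of $\Theta$ and of $\Theta D$ gives the vectors $\theta$ and $D_v^\top\theta$ of [1].

## E. Theoretical Results

The bounds involve two quantities from [1, 2].

**Definition (Compatibility factor).** Set $\kappa_\emptyset=1$. For nonempty $T\subset[n]\times[m]$, set
$$
\kappa_T=\inf\left\{\frac{\sqrt{|T|}\,\|U\|}{\|(UD)_T\|_1}:\ U\in\mathbb R^{n\times M},\ (UD)_T\ne0\right\}.
$$
Here $T$ indexes the $nm$ entries of $\Theta D$. A set $T_0$ of edges shared by all subjects corresponds to $T=[n]\times T_0$.

**Definition (Inverse scaling factor).** The number $\rho$ is the largest Euclidean norm of a row of $D^\dagger$.

Write
$$
\mathcal A_T=\inf_{\bar\Theta\in\mathcal V}\left\{\|\bar\Theta-\Theta^*\|^2+4\lambda\|(\bar\Theta D)_{T^c}\|_1\right\}.
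$$
The assertion of [1, Theorem D] is that, for $\lambda=\rho\sigma\sqrt{\log(mnM/\delta)}$, with probability at least $1-\delta$,
$$
\|\hat\Theta-\Theta^*\|^2\le\mathcal A_T+\frac{8\lambda^2|T|}{\kappa_T^2}+64\sigma^2\log\frac{2enM}{\delta}. \tag{E.1}
$$
Our main result changes only the last term of this bound, and it allows a wider range of $\lambda$.

**Theorem 1 (Oracle inequality for GFMR).** *Let $\lambda=\rho\sigma t$, where $t>0$ and $a:=re^{-t^2/2}\le1$. For every $\delta\in(0,1)$, with probability at least $1-\delta$, simultaneously for all $T$,*
$$
\|\hat\Theta-\Theta^*\|^2\le\mathcal A_T+\frac{8\lambda^2|T|}{\kappa_T^2}+\sigma^2\left(\sqrt{p(k+30a)}+2\sqrt{\log(1/\delta)}\right)^2. \tag{E.2}
$$

The tuning parameter of [1] always qualifies. Since $r^2\le mM$, it gives
$$
a=r\sqrt{\delta/(mnM)}\le 1/\sqrt n. \tag{E.3}
$$

**Corollary 2 (The printed inequality).** *Suppose that*
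$$
p\left(k+30/\sqrt n\right)\le60\log(2enM). \tag{E.4}
$$
*Then for every $\delta\in(0,1)$ and $\lambda=\rho\sigma\sqrt{\log(mnM/\delta)}$, inequality (E.1) holds for all $T$ with probability at least $1-\delta$. Condition (E.4) holds whenever the graph is connected and $p\le100$.*

The next result shows that the dimension term in (E.2) is unavoidable, so (E.1) does need a condition such as (E.4).

**Proposition 3.** *For every $\lambda\ge0$ and every $\Gamma^*$,*
$$
\|\hat\Theta-\Theta^*\|^2\ge\sigma^2\|HZQ\|^2,\qquad \|HZQ\|^2\sim\chi^2_{pk}.
$$
*For $\Gamma^*=0$ and $\delta=1/2$, the assertion (E.1) is therefore false in each of the following cases:*

1. *$T=\emptyset$ and $pk-2\sqrt{pk}>64\log(4enM)$;*
2. *the graph is complete on 100 vertices, $X=I_{2000}$, and $T$ is any subset of $[n]\times\{j\}$ for one edge $j$.*

**Remark.** As $n\to\infty$, the printed theorem thus holds for $pk\le(60-o(1))\log(nM)$ and fails for $pk\ge(64+o(1))\log(nM)$. We do not locate the exact transition between (E.4) and case 1. Theorem 1 holds throughout.

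**Remark.** The consequences considered in [1] follow in the same way from (E.2). If the maximal degree is $d$, then $\|(UD)_T\|_1^2\le|T|\,\|UD\|^2\le2d|T|\,\|U\|^2$, so $\kappa_T^{-2}\le2d$. If $X^\top X=nI_p$, then $\|\hat\Gamma-\Gamma^*\|^2=\|\hat\Theta-\Theta^*\|^2/n$, which gives a bound for the coefficient maps.

## F. Conclusion

The GFMR oracle inequality holds with its original tuning parameter once the unpenalized directions are counted. The printed constants remain valid for the graphs and numbers of covariates in all the examples of [1]. The proof of Theorem 1 uses no special property of incidence matrices. It therefore also covers weighted graphs and the higher-order differences suggested in [1], with $k=\dim\ker D^\top$.

## Appendix. Proofs in Section E

We use two textbook facts. If $g$ is a standard Gaussian vector and $F$ is $L$-Lipschitz, then
$$
\operatorname{Var}F(g)\le\mathbb E\|\nabla F(g)\|^2,
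\qquad
\mathbb P\left(F(g)>\mathbb EF(g)+L\sqrt{2x}\right)\le e^{-x}\quad(x>0).
$$
These are the Gaussian Poincaré inequality [10, Theorem 3.20], extended to Lipschitz functions by smoothing, and the Gaussian concentration inequality [10, Theorem 5.6]. By rescaling, we take $\sigma=1$ throughout.

### 1. Proof of Theorem 1

Define
$$
K=\{x\in\mathbb R^M:\ \langle x,u\rangle\le\lambda\|D^\top u\|_1\text{ for all }u\},\qquad f(x)=\operatorname{dist}(Px,K).
$$
The set $K$ is closed and convex and contains $0$. Hence $f(hx)\le hf(x)$ for $0\le h\le1$, and $|f(x)-f(y)|\le\|P(x-y)\|$. The following estimate is proved in the next subsection.

**Lemma 4.** *If $\lambda=\rho t$, $a=re^{-t^2/2}\le1$ and $g\sim\mathcal N(0,I_M)$, then $\mathbb Ef(g)^2\le15a$.*

Let $\xi_1,\dots,\xi_n$ be the rows of $HZ$, and put
$$
R_0=\|HZQ\|,\qquad R_1=\Big(\sum_{i=1}^nf(\xi_i)^2\Big)^{1/2},\qquad W=\left(R_0^2+2R_1^2\right)^{1/2}.
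$$

*Step 1: completing the square.* Fix $T$ and $\bar\Theta\in\mathcal V$, and let $U=\hat\Theta-\bar\Theta$. The objective (D.1) is 1-strongly convex, so its value at $\bar\Theta$ exceeds its minimum by at least $\|U\|^2/2$. Expanding the squares gives
$$
\|\hat\Theta-\Theta^*\|^2-\|\bar\Theta-\Theta^*\|^2\le2\langle Z,U\rangle+2\lambda\|\bar\Theta D\|_1-2\lambda\|\hat\Theta D\|_1-\|U\|^2.
$$
Since $HU=U$, we have $\langle Z,U\rangle=\langle HZQ,UQ\rangle+\langle HZP,UP\rangle$. Write each $P\xi_i$ as a point of $K$ plus a vector of length $f(\xi_i)$. By Cauchy–Schwarz and $PD=D$,
$$
\langle Z,U\rangle\le R_0\|UQ\|+R_1\|UP\|+\lambda\|UD\|_1.
$$
Let $c=\sqrt{|T|}/\kappa_T$. The definition of $\kappa_T$, applied to $UP$, gives $\|(UD)_T\|_1\le c\|UP\|$. Applying $|y-x|+|x|-|y|\le2\min(|x|,|y-x|)$ entrywise, we get
$$
\|UD\|_1+\|\bar\Theta D\|_1-\|\hat\Theta D\|_1\le2\|(\bar\Theta D)_{T^c}\|_1+2c\|UP\|.
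$$
These three displays and $\|U\|^2=\|UQ\|^2+\|UP\|^2$ yield
$$
\begin{aligned}
&\|\hat\Theta-\Theta^*\|^2-\|\bar\Theta-\Theta^*\|^2-4\lambda\|(\bar\Theta D)_{T^c}\|_1\\
&\qquad\le2R_0\|UQ\|-\|UQ\|^2+2(R_1+2\lambda c)\|UP\|-\|UP\|^2\\
&\qquad\le R_0^2+(R_1+2\lambda c)^2\ \le\ W^2+8\lambda^2c^2.
\end{aligned}
$$
This holds for every $Z$, $T$ and $\bar\Theta$, so it remains only to bound $W$.

*Step 2: concentration.* We have $\xi_i\sim\mathcal N(0,H_{ii}I_M)$, where $0\le H_{ii}\le1$ and $\sum_iH_{ii}=p$. The scaling property of $f$ and Lemma 4 give
$$
\mathbb EW^2\le\sum_{i=1}^nH_{ii}\left(\mathbb E\|Qg\|^2+2\,\mathbb Ef(g)^2\right)\le p(k+30a).
$$
Moreover, $W$ is the Euclidean norm of $\big(HZQ,\sqrt2f(\xi_1),\dots,\sqrt2f(\xi_n)\big)$. Changing $Z$ by $\Delta$ therefore changes $W$ by at most $(\|H\Delta Q\|^2+2\|H\Delta P\|^2)^{1/2}\le\sqrt2\,\|\Delta\|$. By Gaussian concentration, with probability at least $1-\delta$,
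$$
W\le\sqrt{p(k+30a)}+2\sqrt{\log(1/\delta)}.
$$
Together with Step 1, this proves (E.2). ∎

### 2. Proof of Lemma 4

If $e^{t^2/2}\le15$, then $\mathbb Ef(g)^2\le\mathbb E\|Pg\|^2=r\le15a$. We may therefore assume $t>\sqrt{2\log15}>2.32$. We first bound $q=\mathbb P(f(g)>0)$.

In the $r$-dimensional range of $D^\top$, choose vectors $b_1,\dots,b_r$ of unit $\ell_1$ norm whose determinant, in fixed coordinates on that space, has the largest absolute value. They form a basis. If $v=\sum_l\alpha_lb_l\neq0$, then replacing $b_l$ by $v/\|v\|_1$ multiplies the determinant by $\alpha_l/\|v\|_1$, so $|\alpha_l|\le\|v\|_1$. Thus the weights $w_j=\sum_l|(b_l)_j|$ satisfy
$$
\sum_{j=1}^mw_j=r,\qquad |(D^\top u)_j|\le w_j\|D^\top u\|_1\quad\text{for all }u\text{ and }j.
$$

The coordinates of $\zeta=D^\dagger g/\rho$ are centered Gaussians with variance at most one. Put $s=t-1/t>0$ and $S=\sum_jw_j(|\zeta_j|-s)_+$. For every $u$,
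$$
\langle Pg,u\rangle=\rho\langle\zeta,D^\top u\rangle\le\rho(s+S)\|D^\top u\|_1.
$$
Hence $f(g)=0$ whenever $S\le1/t$. Also,
$$
\varphi(s+x)=\varphi(t)\,e^{1-tx-(x-1/t)^2/2}\le\varphi(t)\,e^{1-tx}.
$$
Markov's inequality now gives
$$
q\le t\,\mathbb ES\le2tr\int_0^\infty x\,\varphi(s+x)\,dx\le\frac{2er\varphi(t)}{t}=\frac{e\sqrt{2/\pi}}{t}\,a\le\frac{2.17}{2.32}\,a\le\frac{15}{16}\,a.
$$

Finally, $f$ is 1-Lipschitz and its zeros are minima, so $\|\nabla f\|\le\mathbf 1_{\{f>0\}}$ almost everywhere. The Poincaré inequality gives $\operatorname{Var}f(g)\le q$, and Cauchy–Schwarz gives $(\mathbb Ef(g))^2\le q\,\mathbb Ef(g)^2$. Adding these and using $q\le15/16$,
$$
\mathbb Ef(g)^2\le\frac q{1-q}\le16q\le15a.\qquad∎
$$

**Remark (Designs with moderate leverage).** Suppose that $\max_iH_{ii}\le1/2$ and $pk\le62\log(enM)$. Then (E.1) follows from Step 1 without Lemma 4 or either of the two Gaussian facts above. Each of the $nm$ coordinates of the vectors $D^\dagger\xi_i$ exceeds $\lambda$ in absolute value with probability at most $e^{-\lambda^2/\rho^2}=\delta/(mnM)$. So $R_1=0$ except with probability $\delta/M\le\delta/2$. Since $\mathbb Ee^{R_0^2/64}=(32/31)^{pk/2}\le enM$, Markov's inequality gives $R_0^2\le64\log(2enM/\delta)$ except with probability $\delta/2$.

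### 3. Proof of Corollary 2

By (E.3) and $(x+y)^2\le\frac{16}{15}x^2+16y^2$, the last term of (E.2) is at most
$$
\tfrac{16}{15}\,p\left(k+30/\sqrt n\right)+64\log(1/\delta).
$$
Under (E.4), this is at most $64\log(2enM/\delta)$, which proves (E.1).

Now let $k=1$. As $n\ge p$ and $M\ge2$, condition (E.4) follows from $60\log(4ex^2)-x^2-30x\ge0$ at $x=\sqrt p$. This function of $x$ is concave and is positive at $x=1$ and $x=10$. Hence (E.4) holds for $1\le p\le100$. ∎

### 4. Proof of Proposition 3

The problem (D.1) separates into one problem for $\Theta P$ and one for $\Theta Q$, and the second has no penalty. Thus $\hat\Theta Q=HYQ$, that is, $(\hat\Theta-\Theta^*)Q=HZQ$. The map $Z\mapsto HZQ$ is an orthogonal projection of rank $pk$, which proves the first assertion.

When $\Gamma^*=0$, we have $\mathcal A_T=0$. If the right side of (E.1) is at most $B<pk$, then by Chebyshev's inequality (E.1) holds with probability at most
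$$
\mathbb P(\chi^2_{pk}\le B)\le\frac{2pk}{(pk-B)^2}.
$$
In case 1, take $B=64\log(4enM)$, and this probability is less than $1/2$.

In case 2, $D^\dagger=D^\top/M$, so $\rho^2=2/M^2$. Cauchy–Schwarz gives $|T|\kappa_T^{-2}\le2n$. With $M=100$, $m=4950$ and $n=p=2000$, the right side of (E.1) is at most
$$
64\log(8\cdot10^5e)+6.4\log(1.98\cdot10^9)<1100.
$$
So (E.1) holds with probability at most $4000/900^2<0.005$, whereas at least $1/2$ is asserted. ∎
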